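\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ar}{\mathrm{AR}}
\newcommand{\HH}{\mathsf{H}}
\numberwithin{equation}{section}

\title{A Short Proof of the Error Bounds for CP Low-rank Tensor Stochastic Regression via Norming Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models for tensor-valued time series become tractable when the coefficient tensor has low CANDECOMP/PARAFAC (CP) rank. Li and Zheng (2025) gave non-asymptotic estimation and prediction error bounds for least squares under this constraint. We prove these bounds with a single union bound. The excess loss is a quadratic polynomial, and Cramer's rule and a count of monomials produce a small set of low-rank tensors on which it suffices to control it. The only result quoted is the classical Hanson--Wright inequality. The proof needs no uniqueness of the CP decomposition, and it saves a factor of the spectral condition number in the sample size and in both squared errors. We make explicit a nondegeneracy condition that the original proof uses and without which the original statement fails. The sparse and autoregressive cases follow from the same argument.
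\end{abstract}

\textit{Keywords}: CP decomposition; Fekete points; High-dimensional time series; Norming set; Tensor autoregression

\textit{MSC2020 subject classifications}: Primary 62M10; secondary 62H12, 41A17

\section{Introduction}

When both the response and the predictor of a time series regression are tensors, the number of coefficients is the product of all their dimensions and can far exceed the sample size $T$. A low-rank constraint turns this product into a sum. For a coefficient tensor of order $N$ and CP rank $R$ whose dimensions add up to $P$, the main theorem of Li and Zheng (2025) states that least squares attains a squared error of order $RP\log N/T$.

The difficulty lies in passing from one fixed tensor to all tensors of low rank. Li and Zheng (2025) use $\epsilon$-nets, as is customary for matrices (e.g., Cand\`es and Plan, 2011). They bound a covering number and then discretize three times: for the design from above, for the design from below, and for the noise. However, a tensor of unit norm may have arbitrarily large CP components that nearly cancel (de Silva and Lim, 2008). This obstructs the construction of a net from nets for the factors, and it leaves a gap in their covering lemma; see Remark \ref{rem:net}. Covering numbers that allow for cancellation were obtained by Zhang and Kileel (2023) from real algebraic geometry, but they involve the logarithm of the ambient dimension.

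Our proof is most closely related to the literature on norming sets, that is, finite sets on which every polynomial of a given degree attains a fixed fraction of its supremum. Their construction from Fekete points and high powers of the polynomial appears in Bloom et al.\ (2012), and Altschuler and Parrilo (2023, Section 4.1) carried it over to algebraic varieties. Barvinok (2002, 2014) and Dartois and McKenna (2026) use high powers in a similar way. The closest work is Zhang and Kileel (2025), who combine norming sets with a union bound to sketch images of polynomial maps, including CP low-rank tensors. Their count goes through Hilbert functions and B\'ezout's theorem. In the present setting it gives $RP\log(RPN)$, which falls short of $RP\log N$.

We borrow that construction and make the following contributions:
\begin{itemize}
\item We count polynomials directly in the CP factors. This removes the algebraic geometry and yields the required factor $\log N$.
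\item We apply the norming set once, to the excess loss itself. No separate uniform bounds for the design and the noise are needed.
\item The resulting bounds are sharper than those of Li and Zheng (2025), and they hold for every low-rank tensor that fits the data at least as well as the true one.
\end{itemize}
The other ingredients are standard. Rescaling the error onto a sphere of the population norm is a common device in learning theory (e.g., Mendelson, 2015; Ziemann and Tu, 2022). The estimates at a fixed tensor are of the kind used by Basu and Michailidis (2015), Simchowitz et al.\ (2018), and Li and Zheng (2025).

Section \ref{sec:model} sets up the model, Section \ref{sec:est} states the error bounds, and Section \ref{sec:conclude} closes with a discussion. Complete proofs are in the supplement that follows.

\section{Tensor stochastic regression}\label{sec:model}

\subsection{Notation and tensor algebra}

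We write $\|\cdot\|_2$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, $\circ$ for the outer product, and $A^\HH$ for the conjugate transpose. The rank of a tensor in $\R^{p_1\times\cdots\times p_N}$ always means its CP rank. It is at most $R$ if the tensor can be written as
\[
\sum_{r=1}^R\beta_{r,1}\circ\cdots\circ\beta_{r,N},\qquad \beta_{r,d}\in\R^{p_d}.
\]
The weights are absorbed into the factors $\beta_{r,d}$, which are not normalized. A random variable $Z$ is $\sigma^2$-sub-Gaussian if $\E e^{\theta Z}\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\R$; unit variance then forces $\sigma^2\ge1$. The letters $c,c_0,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\subsection{Model formulation}

Let $\mathcal Y_t\in\R^{p_1\times\cdots\times p_m}$ be the response and $\mathcal X_t\in\R^{q_1\times\cdots\times q_n}$ the predictor, where $m,n\ge1$. Their vectorizations are $y_t\in\R^{p_y}$ and $x_t\in\R^{q_x}$. Put
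\[
N=m+n,\qquad p_{m+d}=q_d\quad(1\le d\le n),\qquad P=\sum_{d=1}^Np_d.
\]
For $\B\in\R^{p_1\times\cdots\times p_N}$, let $\B x_t$ be the product of the $p_y\times q_x$ matricization of $\B$ with $x_t$. This is the vectorized contraction of $\B$ with $\mathcal X_t$ over the last $n$ modes. The model and the loss are
\[
y_t=\B^*x_t+\varepsilon_t\quad(1\le t\le T),\qquad
\mathcal L(\B)=\sum_{t=1}^T\|y_t-\B x_t\|_2^2.
\]

\section{High-dimensional estimation}\label{sec:est}

\subsection{CP low-rank estimator}

We call $\widetilde\B$ a \emph{CP low-rank estimator} if it has rank at most $R$ and $\mathcal L(\widetilde\B)\le\mathcal L(\B^*)$. Under Assumption \ref{as:rank} below, this includes the rank-constrained minimizer studied by Li and Zheng (2025). If the minimum is not attained, it includes all late terms of any minimizing sequence. The following conditions are implied by their Assumptions 1--3.

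\begin{assumption}[Rank]\label{as:rank}
The tensor $\B^*$ has rank at most $R$, where $R\ge1$.
\end{assumption}

\begin{assumption}[Innovation process]\label{as:error}
(i) We have $\varepsilon_t=\Sigma_\varepsilon^{1/2}\xi_t$ with $\Sigma_\varepsilon$ positive definite. The $\xi_t$ are i.i.d., and their coordinates are independent and $\sigma^2$-sub-Gaussian with mean zero and variance one. (ii) Each $\xi_t$ is independent of the $\sigma$-field $\mathcal F_t$ generated by $\{x_s,\xi_{s-1}:s\le t\}$.
\end{assumption}

\begin{assumption}[Predictor process]\label{as:pred}
We have $x_t=\sum_{j\ge1}\Phi_j\zeta_{t-j}$ with $\Phi_j\in\R^{q_x\times q_\zeta}$ and $\sum_j\|\Phi_j\|_\Fr<\infty$. The $\zeta_t$ are i.i.d., and their coordinates are independent and $\sigma_x^2$-sub-Gaussian with mean zero and variance one.
\end{assumption}

With $\Phi(z)=\sum_{j\ge1}\Phi_jz^j$ and $\Sigma_x=\E(x_tx_t^\top)$, define
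\[
\kappa_1=\min_{|z|=1}\lambda_{\min}\{\Phi^\HH(z)\Phi(z)\},\qquad
\kappa_2=\max_{|z|=1}\|\Phi(z)\|_\op^2,\qquad
\mu=\lambda_{\min}(\Sigma_x).
\]

\begin{theorem}[CP low-rank estimator]\label{thm:main}
Let Assumptions \ref{as:rank}--\ref{as:pred} hold with $\mu>0$. Let $k\ge4RP\log\{6(N+1)\}$ be an integer, and let $T\ge C\sigma_x^4(\kappa_2/\mu)k$. Then, with probability at least $1-2e^{-k}$, every CP low-rank estimator satisfies
\begin{equation}\label{eq:main}
\|\widetilde\B-\B^*\|_\Fr^2\lesssim\frac{\sigma^2\lambda_{\max}(\Sigma_\varepsilon)k}{\mu T}
\quad\text{and}\quad
\frac1T\sum_{t=1}^T\|(\widetilde\B-\B^*)x_t\|_2^2\lesssim\frac{\sigma^2\lambda_{\max}(\Sigma_\varepsilon)k}{T}.
\end{equation}
\end{theorem}

To recover Theorem 1 of Li and Zheng (2025), take the smallest admissible $k$, so that
\[
2R(P+1)\log\{6(N+1)\}\le k\lesssim RP\log N.
\]
They work with $0<\kappa_1\le\mu\le\kappa_2$ (see Remark \ref{rem:kappa}), and their proof absorbs the same factor $\sigma_x^4$ into the sample size condition $T\gtrsim(\kappa_2/\kappa_1)^2RP\log N$. That condition therefore implies ours, and \eqref{eq:main} implies their bounds
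\begin{align*}
\|\widetilde\B-\B^*\|_\Fr^2&\lesssim\frac{\sigma^2\kappa_2\lambda_{\max}(\Sigma_\varepsilon)RP\log N}{\kappa_1^2T},\\
\frac1T\sum_{t=1}^T\|(\widetilde\B-\B^*)x_t\|_2^2&\lesssim\frac{\sigma^2\kappa_2\lambda_{\max}(\Sigma_\varepsilon)RP\log N}{\kappa_1T},
\end{align*}
with their probability $1-5e^{-2R(P+1)\log\{6(N+1)\}}$. In the sample size and in each bound, a factor $\kappa_2/\kappa_1$ is left to spare.

\begin{remark}[Nondegeneracy of the predictor]\label{rem:kappa}
Li and Zheng (2025) state the inequality $\kappa_1\le\mu$ just before their theorem and use it in the proof. It holds when $q_\zeta=q_x$, because $\Sigma_x$ is the average of $\Phi\Phi^\HH$ over the unit circle, and $\Phi\Phi^\HH$ then has the same eigenvalues as $\Phi^\HH\Phi$. Their assumptions also allow $q_\zeta<q_x$, and there it has to be read as a hypothesis. Indeed, for a scalar response and $x_t=(\zeta_{t-1},0)^\top$ we have $\kappa_1=\kappa_2=1$ and $\mu=0$. The coefficients $(1,b)$, $b\in\R$, all generate the same data, so no estimator obeys the estimation bound. Theorem \ref{thm:main} is stated in terms of $\mu$ for this reason, and it holds for every $q_\zeta$.
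\end{remark}

\begin{remark}[Comparison with $\epsilon$-nets]\label{rem:net}
The proof of Lemma S.5 in Li and Zheng (2025) takes the CP weights of a unit-norm tensor to form a unit vector. It also splits a difference of two rank-$R$ tensors into two orthogonal tensors of rank at most $R$. Both steps can fail. For distinct nearby unit vectors $u$ and $w$, the two-term decomposition of $u\circ u\circ u-w\circ w\circ w$ is unique (Kruskal, 1977). Its terms are not orthogonal, and its weights stay equal to one while its norm tends to zero as $w\to u$. Our proof uses only the number of factor entries and the degree $N$, so such cancellation does not matter.
\end{remark}

\subsection{Sparse CP low-rank estimator}

Fix integers $1\le s_d\le p_d$ and let $s=\prod_{d=1}^Ns_d$. Call a tensor \emph{sparse} if it has an $R$-term CP decomposition in which every $\beta_{r,d}$ has at most $s_d$ nonzero entries. Define
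\[
h_1=2R\sum_{d=1}^Ns_d\log\frac{eNp_d}{s_d},\qquad
h_2=2Rs\min\Big\{\log(p_yq_x),\ \log\frac{ep_yq_x}{2Rs}\Big\}.
\]

\begin{theorem}[Sparse CP low-rank estimator]\label{thm:sparse}
Let $\B^*$ be sparse, and let Assumptions \ref{as:error} and \ref{as:pred} hold with $\mu>0$. Take $h=h_1$ or, if $2Rs\le p_yq_x$, either of $h_1$ and $h_2$. If $T\ge C\sigma_x^4(\kappa_2/\mu)h$, then with probability at least $1-2e^{-h}$, every sparse $\widetilde\B$ with $\mathcal L(\widetilde\B)\le\mathcal L(\B^*)$ satisfies \eqref{eq:main} with $h$ in place of $k$.
\end{theorem}

The choice $h_2$ recovers Theorem 2 of Li and Zheng (2025) in the range $2Rs\le p_yq_x$, which their count of supports presupposes. The choice $h_1$ replaces the product of the sparsity levels by a sum.

\subsection{Application to tensor autoregression}

Now let $x_t=(y_{t-1}^\top,\dots,y_{t-L}^\top)^\top$, and suppose that the companion matrix has spectral radius less than one. The stationary solution is $y_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$, where $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$ is the inverse of the autoregressive polynomial. Put
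\[
\kappa_1^\ar=\lambda_{\min}(\Sigma_\varepsilon)\min_{|z|=1}\lambda_{\min}\{\Psi(z)\Psi^\HH(z)\}>0,\qquad
\kappa_2^\ar=\lambda_{\max}(\Sigma_\varepsilon)\max_{|z|=1}\|\Psi(z)\|_\op^2.
\]

\begin{corollary}[Tensor autoregression]\label{cor:tar}
In this model, Assumption \ref{as:error}(i) implies Assumptions \ref{as:error}(ii) and \ref{as:pred}. Theorems \ref{thm:main} and \ref{thm:sparse} hold with $(\sigma_x,\mu,\kappa_2)$ replaced by $(\sigma,\kappa_1^\ar,L\kappa_2^\ar)$.
\end{corollary}

The required sample size is thus linear in $L\kappa_2^\ar/\kappa_1^\ar$. It is quadratic in this ratio in Corollaries 1 and 2 of Li and Zheng (2025).

\section{Conclusion and discussion}\label{sec:conclude}

The error bounds rest on two properties of CP low-rank tensors: they are closed under scalar multiplication, and they are parametrized by a polynomial map of low degree in few variables. The argument therefore applies to any tensor format with these properties. Like the original theorem, it is a statistical result only. It does not show that alternating minimization reaches a loss as small as $\mathcal L(\B^*)$.

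\bigskip
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\setcounter{section}{0}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Technical proofs}

\subsection{Notations}

For $\Delta\in\R^{p_1\times\cdots\times p_N}$, let
\[
Q(\Delta)=\sum_{t=1}^T\|\Delta x_t\|_2^2,\qquad M(\Delta)=\sum_{t=1}^T\langle\Delta x_t,\varepsilon_t\rangle.
\]
Then $\mathcal L(\B^*+\Delta)-\mathcal L(\B^*)=Q(\Delta)-2M(\Delta)$, and for nonrandom $\Delta$,
\begin{equation}\label{eq:mean}
\E Q(\Delta)\ge T\mu\|\Delta\|_\Fr^2.
\end{equation}
Put $v=\sigma^2\lambda_{\max}(\Sigma_\varepsilon)$ and $\rho=1152\,vk$. The symbol $\int$ denotes the average over $|z|=1$.

\subsection{Auxiliary lemmas}

Two lemmas are needed. The first is deterministic and follows the construction of Bloom et al.\ (2012) and Altschuler and Parrilo (2023), with the dimension counted in the parameters. The second concerns one fixed tensor.

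\begin{lemma}[Norming set]\label{lem:norming}
Let $\psi$ be a polynomial map on $\R^D$ of degree at most $\nu$, where $D\ge2$ and $\nu\ge1$, and let $S$ be a nonempty bounded subset of its image. For any integer $k\ge2D\log\{6(\nu+1)\}$, there are $J\le e^k/2$ points $\Delta_1,\dots,\Delta_J\in S$ such that every real polynomial $f$ of degree at most two satisfies
\[
\sup_{\Delta\in S}|f(\Delta)|\le e\max_{1\le j\le J}|f(\Delta_j)|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norming}]
Let $g_1,\dots,g_J$ be a basis of the space of restrictions to $S$ of polynomials of degree at most $2k$. The restriction of such a polynomial is determined by its composition with $\psi$, which has degree at most $2k\nu$ in $D$ variables. Counting monomials and using the binomial theorem, we get
\[
J\le\binom{2k\nu+D}{D}\le(4\nu)^D\Big(1+\frac1{4\nu}\Big)^{2k\nu+D}\le(4\nu+1)^De^{k/2}\le\frac{e^k}{2}.
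\]
The last step holds because $2(4\nu+1)^D\le\{6(\nu+1)\}^D\le e^{k/2}$.

The vectors $g(\Delta)=(g_1(\Delta),\dots,g_J(\Delta))^\top$, $\Delta\in S$, are bounded and span $\R^J$. Hence $|\det(g(\Delta_1),\dots,g(\Delta_J))|$ has a finite positive supremum over $S^J$. Choose points at which it is at least half of this supremum. By Cramer's rule, every $\Delta\in S$ satisfies $g(\Delta)=\sum_ja_jg(\Delta_j)$ with $|a_j|\le2$. On $S$, the power $f^k$ is a linear combination of $g_1,\dots,g_J$, so
\[
|f(\Delta)|^k=\Big|\sum_{j=1}^Ja_jf(\Delta_j)^k\Big|\le2J\max_j|f(\Delta_j)|^k\le e^k\max_j|f(\Delta_j)|^k.\qedhere
\]
\end{proof}

We next recall the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If a random vector $Z$ has independent, centered, $\sigma_x^2$-sub-Gaussian coordinates, then for every square matrix $G$ and every $\tau>0$,
\[
\mathbb P\{|Z^\top GZ-\E Z^\top GZ|>\tau\}\le2\exp\Big\{-c_0\min\Big(\frac{\tau^2}{\sigma_x^4\|G\|_\Fr^2},\frac{\tau}{\sigma_x^2\|G\|_\op}\Big)\Big\}.
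\]
For unit variances and $G=A^\top A$, the bound $\|G\|_\Fr\le\|A\|_\op\|A\|_\Fr$ gives
\begin{equation}\label{eq:hw}
\mathbb P\Big\{\big|\|AZ\|_2^2-\|A\|_\Fr^2\big|>\tfrac16\|A\|_\Fr^2\Big\}\le2\exp\Big(-\frac{c\|A\|_\Fr^2}{\sigma_x^4\|A\|_\op^2}\Big).
\end{equation}
This extends to countably many columns when $\|A\|_\Fr<\infty$, since the truncations $A_\ell$ to $\ell$ columns satisfy $\|A_\ell\|_\op\le\|A\|_\op$, $\|A_\ell\|_\Fr\to\|A\|_\Fr$, and $A_\ell Z\to AZ$ in $L^2$.

\begin{lemma}[Excess loss at a fixed tensor]\label{lem:point}
Let Assumptions \ref{as:error} and \ref{as:pred} hold with $\mu>0$, and let $T\ge C\sigma_x^4(\kappa_2/\mu)k$. If $\Delta$ is nonrandom and $\E Q(\Delta)=\rho$, then
\[
\mathbb P\{|Q(\Delta)-2M(\Delta)-\rho|>\rho/3\}\le4e^{-2k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Write $Q=Q(\Delta)$ and $M=M(\Delta)$. Stack $\Delta x_1,\dots,\Delta x_T$ as $AZ$, where $Z$ lists the coordinates of all $\zeta_s$ with $s<T$. Then $Q=\|AZ\|_2^2$ and $\|A\|_\Fr^2=\E Q=\rho$. For $u=(u_1,\dots,u_T)$ with $u_t\in\R^{p_y}$, block $s$ of $A^\top u$ is $\sum_{t>s}\Phi_{t-s}^\top\Delta^\top u_t$. By Parseval's identity,
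\[
\|A^\top u\|_2^2=\int\Big\|\Phi(z)^\top\Delta^\top\sum_{t=1}^Tu_tz^{-t}\Big\|_2^2\le\kappa_2\|\Delta\|_\Fr^2\|u\|_2^2.
\]
Thus $\|A\|_\op^2\le\kappa_2\rho/(T\mu)$ by \eqref{eq:mean}. For $C\ge2/c$, inequality \eqref{eq:hw} gives
\begin{equation}\label{eq:Q}
\mathbb P\{|Q-\rho|>\rho/6\}\le2e^{-2k}.
\end{equation}

By Assumption \ref{as:error}, $\E(e^{\theta\langle\Delta x_t,\varepsilon_t\rangle}\mid\mathcal F_t)\le e^{\theta^2v\|\Delta x_t\|_2^2/2}$ for all $\theta\in\R$. Conditioning successively on $\mathcal F_T,\dots,\mathcal F_1$ yields $\E e^{\theta M-\theta^2vQ/2}\le1$. Markov's inequality with $\theta=\pm1/(24v)$ then gives
\begin{equation}\label{eq:M}
\mathbb P\{|M|>\rho/12,\ Q\le2\rho\}\le2\exp\Big(-\frac{\rho}{288v}+\frac{\rho}{576v}\Big)=2e^{-2k}.
\end{equation}
Outside the events in \eqref{eq:Q} and \eqref{eq:M}, we have $|Q-\rho|+2|M|\le\rho/3$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:sparse}}

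\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal C$ be the set of tensors of rank at most $2R$. It contains $\widetilde\B-\B^*$ and is closed under multiplication by real scalars. It is the image of the map $(\beta_{r,d})\mapsto\sum_{r=1}^{2R}\beta_{r,1}\circ\cdots\circ\beta_{r,N}$, which has degree $\nu=N$ in $D=2RP$ variables. By \eqref{eq:mean}, the nonrandom set
\[
S=\{\Delta\in\mathcal C:\E Q(\Delta)=\rho\}
\]
is nonempty and bounded. Take the points $\Delta_1,\dots,\Delta_J\in S$ given by Lemma \ref{lem:norming}.

By Lemma \ref{lem:point} and a union bound, with probability at least $1-4Je^{-2k}\ge1-2e^{-k}$, the quadratic polynomial $f=Q-2M-\rho$ satisfies $|f(\Delta_j)|\le\rho/3$ for all $j$. On this event, Lemma \ref{lem:norming} gives $|f|\le e\rho/3<\rho$ on $S$, that is,
\begin{equation}\label{eq:shell}
0<Q(\Delta)-2M(\Delta)<2\rho\qquad\text{for all }\Delta\in S.
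\end{equation}
Averaging \eqref{eq:shell} at $\Delta$ and $-\Delta$ shows that $0<Q<2\rho$ on $S$ as well.

If $\widetilde\B\ne\B^*$, write $\widetilde\B-\B^*=a\Delta$ with $a>0$ and $\Delta\in S$. By \eqref{eq:shell},
\[
0\ge\mathcal L(\widetilde\B)-\mathcal L(\B^*)=a^2Q(\Delta)-2aM(\Delta)>(a^2-a)Q(\Delta),
\]
so $a<1$. Therefore $Q(\widetilde\B-\B^*)<2\rho$ and, by \eqref{eq:mean}, $\|\widetilde\B-\B^*\|_\Fr^2<\rho/(T\mu)$. These are the bounds in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The preceding proof covers all errors in any set $\mathcal C\ne\{0\}$ that is closed under scalar multiplication and is the image of a polynomial map of degree at most $\nu$ in $D\ge2$ variables, provided that $k\ge2D\log\{6(\nu+1)\}$. We cover the differences of sparse tensors by at most $e^h$ such sets.

For $h=h_1$, fix a support of size $s_d$ for each factor $\beta_{r,d}$, $1\le r\le2R$. There are $\prod_d\binom{p_d}{s_d}^{2R}\le e^h$ choices, each with $\nu=N$ and $D=2R\sum_ds_d\le h/\log(eN)$. For $h=h_2$, note that the error has at most $2Rs$ nonzero entries. It lies in one of $\binom{p_yq_x}{2Rs}\le e^h$ coordinate subspaces, each with $\nu=1$ and $D=2Rs\le h/\log2$. In both cases $k=\lceil8h\rceil$ is admissible, and the total failure probability is at most $2e^{h-k}\le2e^{-h}$.
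\end{proof}

\subsection{Proof of Corollary \ref{cor:tar}}

\begin{proof}[Proof of Corollary \ref{cor:tar}]
Since $x_t$ is a function of $\xi_{t-1},\xi_{t-2},\dots$, Assumption \ref{as:error}(ii) holds. The $\Psi_j$ decay geometrically, so Assumption \ref{as:pred} holds with $\zeta_t=\xi_t$ and $\Phi(z)=(zI,\dots,z^LI)^\top\Psi(z)\Sigma_\varepsilon^{1/2}$. Hence $\kappa_2\le L\kappa_2^\ar$. For $u=(u_1,\dots,u_L)$, Parseval's identity gives
\[
u^\top\Sigma_xu=\int\Big\|\Sigma_\varepsilon^{1/2}\Psi(z)^\top\sum_{\ell=1}^Lu_\ell z^\ell\Big\|_2^2\ge\kappa_1^\ar\|u\|_2^2,
\]
so $\mu\ge\kappa_1^\ar$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt}\small
\item Altschuler, J.~M. and Parrilo, P.~A. (2023). Kernel approximation on algebraic varieties. \emph{SIAM Journal on Applied Algebra and Geometry}, 7:1--28. arXiv:2106.02755.
\item Barvinok, A. (2002). Estimating maximum by moments for functions on orbits. arXiv:math/0201020.
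\item Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices}, 2014:4341--4356.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{The Annals of Statistics}, 43:1535--1567.
\item Bloom, T., Bos, L., Calvi, J.-P., and Levenberg, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. \emph{Annales Polonici Mathematici}, 106:53--81.
\item Cand\`es, E.~J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57:2342--2359.
\item Dartois, S. and McKenna, B. (2026). A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.
\item de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM Journal on Matrix Analysis and Applications}, 30:1084--1127.
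\item Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.
\item Li, S. and Zheng, Y. (2025). Tensor stochastic regression for high-dimensional time series via CP decomposition. arXiv:2506.06919.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62(3), article 21.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. arXiv:1802.08334.
\item Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.
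\item Zhang, Y. and Kileel, J. (2025). Norming sets for tensor and polynomial sketching. arXiv:2506.05174.
\item Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.
\end{list}

\end{document}
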